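# An entropy formula for the likelihood of maximal ancestral graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximized log-likelihood of a directed acyclic graph (DAG) is given by a sum of empirical conditional entropies. Several entropy scores have been proposed for maximal ancestral graphs (MAGs), all of them linear substitutes for a likelihood that has to be fitted numerically. We find the entropy formula that is itself a likelihood. It is a maximum of sums of conditional entropies, computed by a recursion over the heads of the graph. For every MAG and every discrete data set, it gives the maximized log-likelihood over exchangeable samples, up to a logarithmic term. For continuous variables it gives the divergence rate from the model. It also yields the largest continuous function of the marginal entropies that never exceeds the usual deviance. The resulting score is consistent, constant on Markov equivalence classes, decomposable over districts, and computable in polynomial time when head size is bounded. Finally, we show that the formula is linear, or the usual deviance is determined by entropies, exactly when the MAG is Markov equivalent to a DAG.

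## 1 Introduction

Score-based learning of DAGs rests on one identity. For $N$ discrete or Gaussian observations with empirical entropies $\hat h$, the maximized log-likelihood of a DAG is
$$-N\sum_v \hat h(v\mid \mathrm{pa}(v)).$$
The Bayesian information criterion (BIC) therefore has a closed form and splits into local terms. Being a penalized likelihood, it is also consistent and constant on Markov equivalence classes. Greedy equivalence search (Chickering, 2002) uses all of these properties.

When there are latent confounders, DAGs are replaced by *maximal ancestral graphs* (Richardson and Spirtes, 2002), and the identity is lost. Likelihoods are then maximized by iterative methods, which may stop at local optima (Drton et al., 2009; Evans and Richardson, 2014). Hu and Evans (2024) avoid this by adding up the conditional mutual informations in a Markov property. Their score is fast, but it depends on a topological ordering and can differ between equivalent graphs. They name score-equivalence and decomposition over districts as directions for improvement.

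We ask what the entropies actually say about the likelihood of a MAG. Define, recursively,
$$\kappa(D)=\max_{v\in \mathrm{barren}(D)}\Big\{h\big(v\mid (D\cup \mathrm{pa}(D))\setminus v\big)+\sum_{D'\in\mathcal D(D\setminus v)}\kappa(D')\Big\},\qquad L_{\mathcal G}(h)=\sum_{D\in\mathcal D(V)}\kappa(D),\tag{1}$$
where $\mathcal D(W)$ is the set of districts of the subgraph induced by $W$. Our main result is that $L_{\mathcal G}$ extends the DAG formula to every MAG, in three senses.

1. If the rows of a discrete data matrix are taken to be exchangeable rather than independent, the maximized log-likelihood is $-NL_{\mathcal G}(\hat h)+O(\log N)$. With multinomial coefficients in place of entropies, the error depends only on the graph (Theorem 5.1).
2. For discrete or continuous variables, $L_{\mathcal G}(h)-h(V)$ is the exact rate at which a large sample diverges from the Markov model for its columns (Theorem 5.2).
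3. For independent discrete observations, $L_{\mathcal G}(h)-h(V)$ is the largest continuous function of the entropies that never exceeds the divergence from the model (Theorem 5.3).

The main step is to construct a distribution that satisfies all the independences of the graph simultaneously and attains (1).

### 1.1 Past work on entropy scores for maximal ancestral graphs

Studený (2005) writes the BIC of a DAG as a linear function of its standard imset. Andrews et al. (2022) and Hu and Evans (2023) extend this imset to MAGs through the parametrizing sets. Hu and Evans (2023) show that the extension defines the right model when heads have at most two vertices, and that it can fail to do so otherwise. Their refined Markov property always defines the right model, and is the basis of the score in Hu and Evans (2024). Lagrange and Isambert (2024) decompose the cross-entropy of a Markov distribution over the parametrizing sets, and estimate each term by its empirical counterpart. All of these scores are linear in the entropies. By Theorem 6.3, no linear score equals either the exchangeable or the usual log-likelihood outside the DAG case.

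The construction in Section 4 has several antecedents. Its inclusion–exclusion step is that of the parametrization of Evans and Richardson (2014), and positivity is proved by an induction like that of the local lemma (Erdős and Lovász, 1975). Related completion problems arise for no-signalling games, which correspond to one family of MAGs. With two players, a sub-normalized strategy can be completed without loss (Ito, 2010; Lancien and Winter, 2016, Lemma 2), and we reuse that idea for heads of size two. Lancien and Winter show that this fails with three players, and they also bound permutation-invariant strategies by a minimum over subsets of players. Holden and Kalai (2020) convert nearly perfect sub-normalized strategies at a loss that depends only on the number of players. Exchangeable data for DAG models are studied by Guo et al. (2023).

Section 2 fixes notation. Section 3 introduces the formula and proves that it is a lower bound, and Section 4 constructs the distributions that attain it. Section 5 contains the likelihood theorems, and Section 6 their consequences for scoring.

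## 2 Preliminary

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n$ vertices. Directed MAGs are ADMGs, and only Section 6.1 assumes more. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants in $\mathcal G$, where each vertex is its own ancestor and descendant. These operators are applied to sets by taking unions, and we omit braces around singletons.

A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. The *districts* $\mathcal D(W)$ of a set $W$ are the components of the induced subgraph $\mathcal G_W$ under bidirected edges, and $\mathrm{dis}_W(v)$ is the one containing $v$. Throughout, $d$ is the size of the largest district of $\mathcal G$. We put
$$\mathrm{barren}(W)=\{v\in W:\mathrm{de}(v)\cap W=\{v\}\},\qquad \mathrm{mb}(v,W)=\big(\mathrm{dis}_W(v)\cup\mathrm{pa}(\mathrm{dis}_W(v))\big)\setminus v .$$

### 2.1 Markov properties

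A distribution is *Markov* to $\mathcal G$ if every m-separation in $\mathcal G$ holds in it as a conditional independence. The set of m-separations is denoted by $\mathcal I(\mathcal G)$, and graphs with the same set are *Markov equivalent*. We use the equivalence of the global and ordered local Markov properties in the following form.

**Theorem 2.1** (Richardson, 2003). *A distribution is Markov to $\mathcal G$ if and only if, for every ancestral set $A$ and every $v\in\mathrm{barren}(A)$,*
$$X_v\perp\!\!\!\perp X_{A\setminus(\mathrm{mb}(v,A)\cup v)}\mid X_{\mathrm{mb}(v,A)} .$$

### 2.2 Heads and blocks

A *head* is a nonempty set $H$ with $\mathrm{barren}(H)=H$ that lies in one district of $\mathrm{an}(H)$ (Richardson, 2009). It will be convenient to work with that district.

**Definition 2.1.** A *block* is a district of an ancestral set. A set is *admissible* if it is a union of districts of one ancestral set.

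**Lemma 2.2.** *(i) Every block $D$ is a district of $\mathrm{an}(D)$, and $D\mapsto\mathrm{barren}(D)$ is a bijection from blocks to heads.*

*(ii) If $W$ is admissible and $v\in\mathrm{barren}(W)$, then $W\setminus v$ is admissible and $v\notin\mathrm{pa}(W)$.*

*Proof.* Let $W$ be a union of districts of the ancestral set $A$. Then $W\subseteq\mathrm{an}(W)\subseteq A$, and no bidirected edge joins $W$ to $A\setminus W$. So $W$ is a union of districts of $\mathrm{an}(W)$. By acyclicity, $\mathrm{barren}(W)=\mathrm{barren}(\mathrm{an}(W))$ and $\mathrm{an}(\mathrm{barren}(W))=\mathrm{an}(W)$. This gives (i), with inverse $H\mapsto\mathrm{dis}_{\mathrm{an}(H)}(H)$. It also gives (ii), since $\mathrm{an}(W)\setminus v$ is ancestral. ∎

If $D$ has head $H$, then $D\cup\mathrm{pa}(D)$ is the union of $H$ and its tail.

### 2.3 Entropy and imsets

Each variable takes values in a finite set with counting measure, or in a Euclidean space with Lebesgue measure. A distribution $P$ is *regular* if it has a density $p$ with $\mathbb E|\log p(X_A)|<\infty$ for all $A\subseteq V$. It is *finite* if all the state spaces are finite. Finite distributions and nonsingular Gaussians are regular.

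The *entropy vector* of $P$ is $h_P(A)=-\mathbb E\log p(X_A)$, and $I(A;B\mid C)$ denotes conditional mutual information. For any set function $h$ with $h(\emptyset)=0$ we write $h(v\mid C)=h(C\cup v)-h(C)$. An *imset* is an integer vector indexed by subsets of $V$, and an imset score uses its inner product with the entropy vector.

For finite $P$, the *deviance* is
$$\Delta_{\mathcal G}(P)=\inf\{\mathrm{KL}(P\,\|\,Q): Q\text{ is Markov to }\mathcal G\},$$
where $Q$ has the same state spaces as $P$. If $\hat P$ is the empirical distribution of $N$ independent observations, the maximized log-likelihood is $-N\{h_{\hat P}(V)+\Delta_{\mathcal G}(\hat P)\}$.

## 3 Eliminating vertices from heads

### 3.1 The entropy formula

We begin with a four-vertex example.

**Example 3.1.** Let $\mathcal G$ be $1\to2\leftrightarrow3\leftarrow4$. A Markov density has two factorizations,
$$q(x_1)q(x_4)\,q(x_2\mid x_1)\,q(x_3\mid x_{124})\quad\text{and}\quad q(x_1)q(x_4)\,q(x_3\mid x_4)\,q(x_2\mid x_{134}).$$
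Each gives a lower bound on the deviance, and the larger of the two is
$$I(1;4)+\max\{I(2;4\mid1),\,I(1;3\mid4)\}.$$
The standard imset has a sum in place of this maximum.

The two factorizations correspond to the two vertices that can be removed from the head $\{2,3\}$. This suggests the following definition.

**Definition 3.1.** An *elimination* of a block $D$ consists of a vertex $v\in\mathrm{barren}(D)$ and an elimination of each district of $D\setminus v$. An elimination $\sigma$ of $\mathcal G$ consists of an elimination of each district of $V$. Every vertex $v$ is then removed from exactly one block $D_\sigma(v)$, and we write $\sigma(v)=\mathrm{mb}(v,D_\sigma(v))$. Define
$$L_{\mathcal G}(h)=\max_\sigma\sum_v h(v\mid\sigma(v)),\qquad \Lambda_{\mathcal G}(P)=L_{\mathcal G}(h_P)-h_P(V).$$

The recursion is well defined by Lemma 2.2. Choices in different blocks do not constrain one another, so this definition agrees with (1). A DAG has a single elimination, with $\sigma(v)=\mathrm{pa}(v)$.

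Given a topological ordering, let $[v]$ consist of $v$ and its predecessors. Always removing the last vertex of a block gives an elimination with $\sigma(v)=\mathrm{mb}(v,[v])$, because each block reached is a district of an initial segment. Not every elimination arises in this way, and the others are needed.

**Example 3.2.** Consider the MAG with edges
$$5\to1\leftrightarrow2,\qquad 6\to3\leftrightarrow4,\qquad 1\to4,\qquad 3\to2 .$$
Remove $1$ before $2$, and $3$ before $4$. Then $3\in\sigma(2)$, $2\in\sigma(1)$, $1\in\sigma(4)$ and $4\in\sigma(3)$, so the conditioning sets form a cycle. Let $X_2=X_5$ and $X_4=X_6$ be two independent fair bits, and let $X_1,X_3$ be constant. This elimination gives $\Lambda_{\mathcal G}(P)=2\log2$.

Now take any DAG $\mathcal G'$ with $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$, and a topological ordering of it. By symmetry, suppose that the last of $2,4,5,6$ is $2$ or $5$. These two vertices are m-connected in $\mathcal G$ given any set containing $4$, so they are adjacent in $\mathcal G'$. Hence $\Delta_{\mathcal G'}(P)\le\log 2$. Thus $\Lambda_{\mathcal G}$ can exceed the deviance of every DAG whose model contains that of $\mathcal G$.

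### 3.2 A lower bound

For a distribution with density $p$, put
$$\ell_\sigma(x)=\log p(x)-\sum_v\log p(x_v\mid x_{\sigma(v)}).$$
If $P$ is regular, then $\Lambda_{\mathcal G}(P)=\max_\sigma\mathbb E\,\ell_\sigma(X)$.

Fix a topological ordering $<$, with elimination $\sigma_0$. For an admissible set $W$, a block $D$ and $v\in\mathrm{barren}(D)$, define
$$p^<_W=\prod_{w\in W}p(x_w\mid x_{\mathrm{mb}(w,W\cap[w])}),\qquad \gamma_{D,v}=\log\frac{p^<_D}{p(x_v\mid x_{\mathrm{mb}(v,D)})\;p^<_{D\setminus v}} .$$
Note that $\gamma_{D,v}=0$ when $v$ is the last vertex of $D$.

**Lemma 3.1.** *The following hold almost surely.*

*(i) For every elimination $\sigma$, we have $\ell_\sigma=\ell_{\sigma_0}+\sum_v\gamma_{D_\sigma(v),v}$.*

*(ii) With $A=\mathrm{an}(D)$, we have $\gamma_{D,v}=\log(p_A^</p_A^{<'})$ for some topological ordering $<'$.*

*Proof.* The function $p^<_W$ is the product of $p^<_D$ over $D\in\mathcal D(W)$, so the sum in (i) telescopes. For (ii), let $<'$ list $A\setminus v$ in its original order, then $v$, then the remaining vertices in their original order. Multiply the numerator and denominator in $\gamma_{D,v}$ by $p^<_{A\setminus D}$. ∎

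**Lemma 3.2.** *If $Q$ has density $q$ and is Markov to $\mathcal G$, then for every elimination $\sigma$,*
$$q(x)=\prod_v q(x_v\mid x_{\sigma(v)})\qquad Q\text{-almost surely.}$$

*Proof.* By the chain rule and Theorem 2.1, $q^<_A=q(x_A)$ for every ancestral $A$ and every topological ordering. Apply Lemma 3.1 to $Q$: both $\ell_{\sigma_0}$ and all the $\gamma_{D,v}$ vanish. ∎

**Proposition 3.3.** *Let $P$ be regular.*

*(i) $\Lambda_{\mathcal G}(P)\ge0$, with equality if and only if $P$ is Markov to $\mathcal G$.*

*(ii) $\mathbb E\log\{p(X_A)/p_A^<\}\le\Lambda_{\mathcal G}(P)$ for every ancestral $A$ and every topological ordering.*

*(iii) $\mathrm{KL}(P\,\|\,Q)\ge\Lambda_{\mathcal G}(P)$ for every $Q$ that has a density and is Markov to $\mathcal G$.*

*Proof.* If $\sigma$ comes from a topological ordering, then
$$\mathbb E\,\ell_\sigma=\sum_v I\big(v;[v]\setminus(\sigma(v)\cup v)\mid\sigma(v)\big),$$
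and each term is non-negative. Listing $A$ first makes the left side of (ii) a partial sum, which proves (ii). Every independence in Theorem 2.1 occurs in such a sum, so $\Lambda_{\mathcal G}(P)=0$ implies that $P$ is Markov. The converse is Lemma 3.2.

For (iii) we may assume $P\ll Q$. By Lemma 3.2, for every $\sigma$,
$$\log\frac{p(x)}{q(x)}=\ell_\sigma(x)+\sum_v\log\frac{p(x_v\mid x_{\sigma(v)})}{q(x_v\mid x_{\sigma(v)})}\qquad P\text{-almost surely.}\tag{2}$$
The expectation of each summand is an average of divergences, and so is non-negative. ∎

## 4 Constructing Markov distributions

To attain the lower bound we need one Markov distribution that fits as well as the worst factorization. The empirical conditionals are in general not the conditionals of any Markov distribution. We show that this incompatibility costs only a factor depending on the graph.

### 4.1 General graphs

Let $(\mathfrak X_v,\mu_v)$, $v\in V$, be σ-finite measure spaces.

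**Definition 4.1.** A *system of kernels* assigns to each block $D$ and each $v\in\mathrm{barren}(D)$ a measurable function $r_{D,v}$ of $x_{D\cup\mathrm{pa}(D)}$, with values in $[0,\infty)$, such that $\int r_{D,v}\,d\mu_v\le1$ everywhere. We write
$$r_*(x)=\min_\sigma\prod_v r_{D_\sigma(v),v}(x).$$

No compatibility between the kernels is assumed.

**Theorem 4.1.** *Take a system of kernels, and sets $E_v\subseteq\mathfrak X_v$ of finite positive measure such that $r_{D,v}\le1/\mu_v(E_v)$ whenever $x_v\in E_v$. For every $t\ge1$ there is a distribution $Q$, Markov to $\mathcal G$, whose density satisfies*
$$q(x)\ge(d+t)^{-n}\,r_*(x)\quad\text{for all }x,\qquad\text{and}\qquad Q\Big(\prod_vE_v\Big)\ge\Big(\frac t{t+1}\Big)^n .$$
*If a group acts on all the $\mathfrak X_v$ and preserves the measures, the sets $E_v$ and the kernels, then it preserves $Q$.*

*Proof.* By rescaling each $\mu_v$ and its kernels, we may assume that $\mu_v(E_v)=1$. The sets $E_v$ will absorb the mass that the kernels leave over. Let $J_v$ denote integration of $x_v$ over $\mathfrak X_v\setminus E_v$. For $1\le s\le d$ put
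$$\eta_s=\frac1{d+t+1-s},\qquad \varepsilon=\eta_1 .$$
Then $\varepsilon\le\eta_s\le 1/(t+1)\le 1/2$, and $\eta_s=\eta_{s-1}/(1-\eta_{s-1})$.

For each block $D$ we construct a finite non-negative function $q_D$ of $x_{D\cup\mathrm{pa}(D)}$. For admissible $W$ we put $q_W=\prod_{D\in\mathcal D(W)}q_D$, with $q_\emptyset=1$. We require that, for $s=|D|$ and every $v\in\mathrm{barren}(D)$,

- (a) $J_vq_D\le\eta_s\,q_{D\setminus v}$;
- (b) $q_D=q_{D\setminus v}-J_vq_D$ whenever $x_v\in E_v$;

and also that

- (c) $q_D\ge g_D$, where $g_D=\varepsilon\min_{v\in\mathrm{barren}(D)}r_{D,v}\,q_{D\setminus v}$.

If $v\in\mathrm{barren}(W)$, then by Lemma 2.2 only the factor of $q_W$ belonging to $\mathrm{dis}_W(v)$ depends on $x_v$. So once (a) and (b) hold for blocks of size at most $s$, they hold, with constant $\eta_s$, for all admissible sets whose districts have size at most $s$.

*Construction.* Suppose that all blocks smaller than $D$ have been treated, and let $s=|D|$. Write
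$$B(x)=\{v\in\mathrm{barren}(D):x_v\in E_v\}.$$
We define $q_D(x)$ by a second induction, on $|B(x)|$. When $B(x)=\emptyset$, set $q_D(x)=g_D(x)$. Suppose now that $q_D$ is defined, non-negative and satisfies (b) wherever $|B|\le j$.

We first prove (a) at every $x$ with $|B(x)\setminus v|\le j$. The integral $J_vq_D(x)$ involves only points $y$ with $B(y)=B(x)\setminus v$. If this set is empty, then
$$J_vq_D=J_vg_D\le\varepsilon\,q_{D\setminus v}\,J_vr_{D,v}\le\eta_s\,q_{D\setminus v}.$$
Otherwise choose $u\in B(x)\setminus v$. At the points of integration, (b) gives $q_D\le q_{D\setminus u}$. Apply (a) to $D\setminus u$, and then (a) and (b) to $D\setminus v$ with the vertex $u$:
$$J_vq_D\le J_vq_{D\setminus u}\le\eta_{s-1}\,q_{D\setminus\{u,v\}}\le\frac{\eta_{s-1}}{1-\eta_{s-1}}\,q_{D\setminus v}=\eta_s\,q_{D\setminus v}.$$

Now let $|B(x)|=j+1$. Choose $v\in B(x)$ and define $q_D(x)$ by (b). If $u$ is another vertex of $B(x)$, expanding both terms by (b) with the vertex $u$ gives
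$$q_{D\setminus v}-J_vq_D=q_{D\setminus\{u,v\}}-J_uq_{D\setminus v}-J_vq_{D\setminus u}+J_vJ_uq_D .$$
All terms are finite by (a), and the right side is symmetric in $u$ and $v$ by Tonelli's theorem. So the choice of $v$ does not matter, and (b) holds for every vertex of $B(x)$. Moreover,
$$q_D\ge(1-\eta_s)\,q_{D\setminus v}\ge\varepsilon\,r_{D,v}\,q_{D\setminus v}\ge g_D\ge 0,$$
since $r_{D,v}\le1$ on $E_v$. This proves (c) and completes both inductions.

*The Markov property.* From (b) and $\mu_v(E_v)=1$ we obtain
$$\int q_W\,d\mu_v=q_{W\setminus v}\qquad\text{for admissible }W\text{ and }v\in\mathrm{barren}(W).\tag{3}$$
Integrating in reverse topological order shows that $q=q_V$ is a probability density, and that its margin on any ancestral set $A$ is $q_A$. Let $v\in\mathrm{barren}(A)$ and $D=\mathrm{dis}_A(v)$. In the product $q_A=q_D\,q_{A\setminus D}$, the first factor depends only on $x_v$ and $x_{\mathrm{mb}(v,A)}$, and the second does not depend on $x_v$. Hence $Q$ is Markov to $\mathcal G$ by Theorem 2.1.

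*The bounds.* Applying (c) recursively gives $q\ge\varepsilon^nr_*$. On $\prod_vE_v$, (a) and (b) give $q_W\ge\frac t{t+1}q_{W\setminus v}$ at each of $n$ steps, which proves the second bound. Finally, $q$ is determined by the measures, the sets $E_v$ and the kernels, so it inherits their symmetries. ∎

### 4.2 Finite state spaces

When heads are small there is no loss at all. Define
$$c_{\mathcal G}=\begin{cases}0&\text{if every head has at most two vertices,}\\ n\log(d+1)&\text{otherwise.}\end{cases}$$

**Proposition 4.2.** *For any system of kernels on finite state spaces, there is a distribution $Q$, Markov to $\mathcal G$, with $q\ge e^{-c_{\mathcal G}}r_*$. If a group preserves the kernels and fixes a point of each $\mathfrak X_v$, then $Q$ can be taken to be invariant under it.*

*Proof.* If some head has three or more vertices, use Theorem 4.1 with $t=1$ and each $E_v$ a single point, fixed by the group. Otherwise we construct, by induction on $|D|$, functions $q_D$ that satisfy (3) and satisfy (c) with $\varepsilon=1$. The rest of the preceding proof then applies.

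If the head of $D$ is $\{v\}$, add $(1-\sum_{x_v}r_{D,v})/|\mathfrak X_v|$ to $r_{D,v}$ and multiply by $q_{D\setminus v}$. If the head is $\{u,v\}$, put
$$g=\min\{r_{D,u}\,q_{D\setminus u},\ r_{D,v}\,q_{D\setminus v}\},\qquad \alpha=q_{D\setminus v}-\sum_{x_v}g,\qquad \beta=q_{D\setminus u}-\sum_{x_u}g .$$
Both $\alpha$ and $\beta$ are non-negative. By (3) for smaller sets, $\sum_{x_u}\alpha$ and $\sum_{x_v}\beta$ have a common value $\tau$. Set $q_D=g+\alpha\beta/\tau$, or $q_D=g$ where $\tau=0$. Summing over $x_v$ gives $q_{D\setminus v}$, and summing over $x_u$ gives $q_{D\setminus u}$. ∎

## 5 The likelihood of a MAG

### 5.1 Exchangeable samples

Let $\mathbf x$ be a data matrix with $N$ rows, and with one column $\mathbf x_v\in\mathfrak X_v^N$ for each vertex.

**Definition 5.1.** The *exchangeable model* $\mathcal Q_N(\mathcal G)$ consists of the distributions of $\mathbf x$ that have a density, are invariant under permutations of the rows, and make the $n$ columns Markov to $\mathcal G$.

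This model contains the law $P^N$ of an independent sample from any regular Markov distribution $P$. It retains every independence asserted by the graph, while allowing the rows to be dependent.

For finite state spaces, let $N(x_A)$ be the number of rows equal to $x_A$ on $A$, and let
$$M(A)=\frac{N!}{\prod_{x_A}N(x_A)!}.$$
This counts the distinct matrices obtained by permuting the rows of $\mathbf x_A$. Let $\hat h$ be the empirical entropy vector, and let $\rho$ be the largest number of joint states of $D\cup\mathrm{pa}(D)$ over all blocks $D$.

**Theorem 5.1.** *For every ADMG $\mathcal G$ and every data matrix $\mathbf x$ on finite state spaces,*
$$-L_{\mathcal G}(\log M)-c_{\mathcal G}\ \le\ \sup_{Q\in\mathcal Q_N(\mathcal G)}\log Q(\mathbf x)\ \le\ -L_{\mathcal G}(\log M).$$
*Consequently the maximized log-likelihood differs from $-NL_{\mathcal G}(\hat h)$ by at most $n\rho\log(N+1)+c_{\mathcal G}$.*

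*Proof.* Let $Q\in\mathcal Q_N(\mathcal G)$ have $Q(\mathbf x)>0$. By exchangeability, $M(A)Q(\mathbf x_A)$ is the probability that the columns in $A$ form a row permutation of $\mathbf x_A$. This event shrinks as $A$ grows, so
$$Q(\mathbf x_v\mid\mathbf x_C)\le M(C)/M(C\cup v).$$
Apply Lemma 3.2 to the columns and choose the best elimination. This gives the upper bound.

For the lower bound, let $C=\mathrm{mb}(v,D)$. Define $r_{D,v}(\mathbf y)=M(C)/M(C\cup v)$ if $\mathbf y_{C\cup v}$ is a row permutation of $\mathbf x_{C\cup v}$, and $r_{D,v}(\mathbf y)=0$ otherwise. Deleting column $v$ maps the row permutations of $\mathbf x_{C\cup v}$ onto those of $\mathbf x_C$, with fibres of equal size. So $r_{D,v}$ sums over $\mathbf y_v$ to zero or one.

Row permutations preserve these kernels and fix any constant column. Proposition 4.2 therefore gives $Q\in\mathcal Q_N(\mathcal G)$ with
$$\log Q(\mathbf x)\ge\log r_*(\mathbf x)-c_{\mathcal G}=-L_{\mathcal G}(\log M)-c_{\mathcal G}.$$

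The last claim follows from the standard estimate $0\le N\hat h(A)-\log M(A)\le|\mathfrak X_A|\log(N+1)$ (Csiszár and Körner, 2011, Chapter 2). ∎

For a DAG this recovers the usual maximized log-likelihood up to $O(\log N)$. When heads have at most two vertices, the first display is an equality for every sample size.

### 5.2 Continuous variables

For continuous variables the exchangeable likelihood is unbounded, so we state the result in terms of divergence. It covers Gaussian and nonparametric distributions alike.

**Theorem 5.2.** *For every ADMG $\mathcal G$ and every regular $P$,*
$$\lim_{N\to\infty}\frac1N\inf_{Q\in\mathcal Q_N(\mathcal G)}\mathrm{KL}(P^N\,\|\,Q)=\Lambda_{\mathcal G}(P).$$
*In particular, $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$ implies $\Lambda_{\mathcal G'}(P)\le\Lambda_{\mathcal G}(P)$, and Markov equivalent graphs have the same value.*

*Proof.* The columns have entropy vector $Nh_P$ under $P^N$. By Proposition 3.3(iii), the infimum is at least $N\Lambda_{\mathcal G}(P)$.

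For the converse, fix $K\ge1$ and write $x^1,\dots,x^N$ for the rows. Use the kernels
$$r_{D,v}(\mathbf x)=\prod_{j=1}^N\min\{K,\ p(x_v^j\mid x^j_{\mathrm{mb}(v,D)})\},$$
taking undefined conditionals to be zero. Let $E_v$ be a constant column if $\mathfrak X_v$ is finite, and otherwise the centred cube of volume $K^{-N}$. Theorem 4.1 with $t=1$ gives $Q\in\mathcal Q_N(\mathcal G)$ such that
$$\mathrm{KL}(P^N\,\|\,Q)\le n\log(d+1)+\mathbb E\max_\sigma\sum_{j=1}^N\ell^K_\sigma(X^j),$$
where $\ell^K_\sigma$ is $\ell_\sigma$ with each conditional density truncated at $K$.

These finitely many functions are integrable. By the law of large numbers in $L^1$, the right side divided by $N$ tends to $\max_\sigma\mathbb E\,\ell_\sigma^K$. This tends to $\Lambda_{\mathcal G}(P)$ as $K\to\infty$, by dominated convergence. The final claims hold because $\mathcal Q_N(\mathcal G)\subseteq\mathcal Q_N(\mathcal G')$. ∎

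### 5.3 Independent samples

We now return to the usual likelihood. Proposition 3.3 shows that $\Lambda_{\mathcal G}\le\Delta_{\mathcal G}$. No continuous function of the entropies improves on this bound.

**Theorem 5.3.** *For every finite $P$ there are finite distributions $P_t$ with $h_{P_t}\to h_P$ and $\Delta_{\mathcal G}(P_t)\to\Lambda_{\mathcal G}(P)$. Hence, if $f$ is continuous and $f(h_P)\le\Delta_{\mathcal G}(P)$ for all finite $P$, then $f(h_P)\le\Lambda_{\mathcal G}(P)$ for all finite $P$.*

*Proof.* We use time-sharing, as in Zhang and Yeung (1997). For an integer $t\ge2$, give vertex $v$ the state space $\mathfrak X_v^t\cup\{*\}$. Under $P_t$, all variables equal $*$ with probability $1-1/t$, and otherwise they are drawn from $P^t$. For nonempty $A$, the difference $h_{P_t}(A)-h_P(A)$ is the entropy of a Bernoulli$(1/t)$ variable. So $h_{P_t}\to h_P$, and Proposition 3.3 gives $\liminf\Delta_{\mathcal G}(P_t)\ge\Lambda_{\mathcal G}(P)$.

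Let $r_{D,v}$ be the conditional probability under $P^t$ of $v$ given $\mathrm{mb}(v,D)$, extended by zero when any argument is $*$. Apply Theorem 4.1 with $E_v=\{*\}$ and this value of $t$. Its two bounds give
$$\mathrm{KL}(P_t\,\|\,Q)\le n\log\Big(1+\frac1t\Big)+\frac{n\log(d+t)}t+\frac1t\,\mathbb E\max_\sigma\sum_{j=1}^t\ell_\sigma(X^j).$$
The right side tends to $\Lambda_{\mathcal G}(P)$. ∎

The construction also bounds the deviance from above, with constants that do not involve the state spaces. Let $\mathcal H$ be the set of heads, and put $b=\sum_{H\in\mathcal H}(|H|-1)$.

**Theorem 5.4.** *For every finite $P$,*
$$\mathbb E\max_\sigma\ell_\sigma-n\log|\mathcal H|\ \le\ \Delta_{\mathcal G}(P)\ \le\ \mathbb E\max_\sigma\ell_\sigma+c_{\mathcal G}.\tag{4}$$
*Moreover, writing $\Lambda=\Lambda_{\mathcal G}(P)$,*
$$\Lambda\ \le\ \Delta_{\mathcal G}(P)\ \le\ \Lambda+b\big(\Lambda+\sqrt{2\Lambda}\big)+c_{\mathcal G}.\tag{5}$$

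*Proof.* The upper bound in (4) is Proposition 4.2, with the conditionals of $P$ as kernels. For the lower bound, let $Q$ be Markov with $P\ll Q$. By (2),
$$\log\frac pq\ge\max_\sigma\ell_\sigma-\sum_v\log\sum_{D:\,v\in\mathrm{barren}(D)}\frac{q(x_v\mid x_{\mathrm{mb}(v,D)})}{p(x_v\mid x_{\mathrm{mb}(v,D)})}.$$
Each ratio has expectation at most one under $P$, so Jensen's inequality gives the claim.

For (5), Lemma 3.1(i) gives $\max_\sigma\ell_\sigma\le\ell_{\sigma_0}+\sum_{D,v}\gamma_{D,v}^+$, and at most $b$ of these summands are nonzero. By Lemma 3.1(ii), $\gamma_{D,v}=Z'-Z$, where $Z=\log\{p(X_A)/p_A^<\}$ and $Z'$ is defined likewise from $<'$. Both have expectation at most $\Lambda$, by Proposition 3.3(ii).

The function $p_A^<$ is a probability distribution on $\mathfrak X_A$, with undefined conditionals chosen arbitrarily. So $\log y\le y-1$ and Pinsker's inequality give
$$\mathbb E Z^-\le\sum_{x_A}\big(p_A^<-p(x_A)\big)^+\le\sqrt{\Lambda/2},$$
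and the same holds for $Z'$. Hence $\mathbb E\gamma^+_{D,v}\le\mathbb EZ'+\mathbb EZ'^-+\mathbb EZ^-\le\Lambda+\sqrt{2\Lambda}$. Now use (4). ∎

Up to constants, then, the two likelihoods differ only in the order of a maximum and an expectation. For a DAG, $b=c_{\mathcal G}=0$, and (5) is the classical identity. For a MAG whose heads have at most two vertices, $c_{\mathcal G}=0$ and $b$ is the number of bidirected edges. The square root cannot be removed.

**Example 5.1.** Take the graph of Example 3.1 and an integer $m\ge2$. Let $X_1,X_4,Y$ be independent, where $X_1,X_4$ are fair bits and $Y$ takes values in $\{-m,\dots,m\}$ with probabilities
$$\pi_j=\frac{3(m-|j|)^2}{m(2m^2+1)}.$$
Weights of this shape are used by Raz (2011). Put $X_2=Y$ and $X_3=Y+X_1X_4$. Bounding divergence by chi-squared distance gives
$$\Lambda_{\mathcal G}(P)=I(1;3\mid4)\le\tfrac12\sum_j\big(\sqrt{\pi_j}-\sqrt{\pi_{j-1}}\big)^2\le\frac3{2m^2}.$$

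Let $Q$ be Markov. If it gives some value of $(X_1,X_4)$ probability below $1/8$, then $\mathrm{KL}(P\|Q)\ge1/32$ by Pinsker's inequality. Otherwise, let $\alpha_i$ be the law under $Q$ of $X_2$ given $X_1=i$, and $\beta_j$ that of $X_3$ given $X_4=j$. Put
$$e_{ij}=Q(X_3\ne X_2+ij\mid X_1=i,X_4=j).$$
By the Markov property, $e_{ij}$ is at least the total variation distance between $\beta_j$ and $\alpha_i$ shifted by $ij$. Passing through $\beta_0,\alpha_0,\beta_1$ shows that $\sum e_{ij}$ is at least the distance between $\alpha_1$ and its unit shift. That distance is at least the largest atom of $\alpha_1$, and so at least $1/(2m+1)$.

Thus $Q$ gives mass at least $1/(16m+8)$ to a $P$-null event. In both cases, $\mathrm{KL}(P\|Q)\ge1/(16m+8)$. Hence $\Delta_{\mathcal G}(P)\ge\sqrt{\Lambda_{\mathcal G}(P)}/25$, while $\Lambda_{\mathcal G}(P)\to0$ as $m\to\infty$.

## 6 Scoring criteria

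### 6.1 Scoring MAGs

Suppose that we have $N$ independent observations from a finite or nonsingular Gaussian distribution $P$. Let $\hat P$ be the empirical distribution in the first case. In the second, assume $N>n$ and let $\hat P$ be the Gaussian with the sample mean and covariance. For a MAG $\mathcal G$ whose model has dimension $\dim(\mathcal G)$, define
$$S_{\mathcal G}=2N\,L_{\mathcal G}(h_{\hat P})+\dim(\mathcal G)\log N .$$
Smaller scores are better.

**Definition 6.1.** A score is *consistent* if $S_{\mathcal G}<S_{\mathcal G'}$ with probability tending to one in both of the following cases: $P$ is Markov to $\mathcal G$ but not to $\mathcal G'$; or $P$ is Markov to both and $\dim(\mathcal G)<\dim(\mathcal G')$.

**Theorem 6.1.** *The score $S_{\mathcal G}$ has the following properties.*

*(i) Markov equivalent MAGs have the same score on every data set.*

*(ii) It is a sum over districts. For fixed data, the term for $D$ depends only on the edges with an arrowhead in $D$ and on the ancestral relations among the vertices of $D$.*

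*(iii) $S_{\mathcal G}\le\mathrm{BIC}(\mathcal G)$, with equality if $\mathcal G$ is Markov equivalent to a DAG. If $P$ is Markov to $\mathcal G$, the difference is $O_p(1)$.*

*(iv) It is consistent.*

*Proof.* Part (i) is Theorem 5.2 applied to $\hat P$. Part (ii) can be read from (1), since the parameters are also counted district by district.

For both families,
$$\mathrm{BIC}(\mathcal G)=2N\big\{h_{\hat P}(V)+\inf_Q\mathrm{KL}(\hat P\|Q)\big\}+\dim(\mathcal G)\log N,$$
where $Q$ ranges over the members of the family that are Markov to $\mathcal G$. Proposition 3.3 gives the inequality in (iii), and the case of equality follows from (i) and the DAG formula. If $P$ is Markov to $\mathcal G$, then
$$0\le\Lambda_{\mathcal G}(\hat P)\le\inf_Q\mathrm{KL}(\hat P\|Q)\le\mathrm{KL}(\hat P\|P)=O_p(1/N),$$
because $2N\,\mathrm{KL}(\hat P\|P)$ has a chi-squared limit. This completes (iii).

If $P$ is not Markov to $\mathcal G'$, then $\Lambda_{\mathcal G'}(\hat P)\to\Lambda_{\mathcal G'}(P)>0$ almost surely, so $S_{\mathcal G'}-S_{\mathcal G}$ grows linearly in $N$. If $P$ is Markov to both graphs, the difference is $\{\dim(\mathcal G')-\dim(\mathcal G)\}\log N+O_p(1)$. This proves (iv). ∎

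By (iii), a search that uses the BIC itself, such as that of Claassen and Bucur (2022), can discard a graph without fitting it whenever $S_{\mathcal G}$ exceeds the best BIC found so far.

### 6.2 Bounding the complexity

There may be exponentially many eliminations, but they need not be listed.

**Proposition 6.2.** *If every head has at most $k$ vertices, then $L_{\mathcal G}(h)$ can be computed from at most $(k+1)n^k$ values of $h$ in $O(kn^k)$ steps. Each step consists of a constant number of graph traversals and at most $n$ table look-ups.*

*Proof.* By Lemma 2.2 there are at most $n^k$ blocks. Evaluate (1), storing each $\kappa(D)$ when it is first computed. A block has at most $k$ barren vertices, and for each we find the districts of $D\setminus v$ and look up their values. The entropies needed are those of $D\cup\mathrm{pa}(D)$, and of this set with one barren vertex removed. ∎

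This is the same order as the bound used by Hu and Evans (2024) for the refined Markov property, so $S_{\mathcal G}$ can replace the score in their search algorithm.

### 6.3 When one imset suffices

It remains to show that the maximum in (1) is unavoidable, and that no entropy formula gives the usual likelihood exactly.

**Theorem 6.3.** *For an ADMG $\mathcal G$, the following are equivalent, where $P$ ranges over all finite distributions.*

*(i) $\mathcal G$ is Markov equivalent to a DAG.*

*(ii) $\Lambda_{\mathcal G}(P)$ is a linear function of $h_P$.*

*(iii) $\Delta_{\mathcal G}(P)$ is determined by $h_P$.*

*If they fail, there are pairs of distributions with identical entropy vectors whose deviances differ by an arbitrarily large amount.*

*Proof.* If (i) holds, then $\Delta_{\mathcal G}=\Lambda_{\mathcal G}$ is given by the DAG formula, so (ii) and (iii) hold.

Next suppose that one elimination $\sigma$ attains the maximum for every finite $P$. Form the directed graph $\mathcal G'$ in which $v$ has parents $\sigma(v)$. If it had a directed cycle, we could let the variables on the cycle be copies of one fair bit and the others be constant. This would give $\Lambda_{\mathcal G}(P)=-\log2$, contradicting Proposition 3.3. So $\mathcal G'$ is a DAG, and $\Lambda_{\mathcal G}=\Lambda_{\mathcal G'}$.

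By Proposition 3.3(i), the two graphs then have the same finite Markov distributions. Every ADMG has a finite distribution whose independences are exactly its m-separations: replace each bidirected edge by a latent parent, and use the corresponding result for DAGs (Meek, 1995). Hence $\mathcal G$ and $\mathcal G'$ are Markov equivalent.

Now assume that (i) fails. For each elimination $\sigma$ there is then a finite $P_\sigma$ at which $\sigma$ does not attain the maximum. Let $P^*$ be the independent product of the $P_\sigma$, so that each variable is a tuple and $h_{P^*}=\sum_\sigma h_{P_\sigma}$. Every elimination falls short on at least one factor, so
$$\Lambda_{\mathcal G}(P^*)<\sum_\sigma\Lambda_{\mathcal G}(P_\sigma).\tag{6}$$
Thus (ii) fails.

Let $z$ be the number of eliminations, and let $U$ be uniform on them. We define two distributions in which the variable at $v$ is a pair $(U,Y_v)$. Under $R_t$, given $U=\sigma$, the matrix $Y$ is a sample of size $zt$ from $P_\sigma$. Under $R_t'$, it is a sample of size $t$ from $P^*$, independent of $U$. Both distributions give every nonempty set $A$ the entropy $\log z+t\,h_{P^*}(A)$.

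The $z$ components of $R_t$ have disjoint supports. Applying Proposition 3.3(iii) to each of them gives
$$\Delta_{\mathcal G}(R_t)\ge t\sum_\sigma\Lambda_{\mathcal G}(P_\sigma)-\log z .$$
Under $R'_t$, each $\ell_\sigma$ is a sum of $t$ independent copies of the corresponding variable for $P^*$, plus a constant of at most $n\log z$. By (4) and the law of large numbers,
$$\Delta_{\mathcal G}(R_t')\le t\,\Lambda_{\mathcal G}(P^*)+o(t).$$
By (6), the difference between the two deviances tends to infinity, so (iii) fails. ∎

## 7 Conclusion and future work

We have extended the entropy formula for the likelihood of a DAG to all MAGs. The standard imset is replaced by a maximum over a family of imsets, one for each way of removing vertices from heads. This maximum gives the likelihood of the exchangeable model, and it is the best continuous entropy lower bound on the usual deviance. Score-equivalence follows because the exchangeable model depends only on the m-separations.

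Several questions remain. Our results concern the score: they do not show that a greedy search reaches its optimum, and we have not tested its accuracy in simulations. A maximum may be unchanged by a local move that reduces a sum, so the choice of moves deserves separate study.

Equivalent MAGs can have different eliminations, and our proof that their maxima agree is indirect. A graphical description of the eliminations that matter could allow the score to be computed directly from a partial ancestral graph. It would also be useful to know whether the constant $c_{\mathcal G}$ can be bounded in terms of head size rather than district size, and what form the recursion takes in the presence of selection bias.
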